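# ON THE OPTIMAL CONVERGENCE BOUND OF THE ALTERNATING DIRECTION METHOD WITH A FIXED NUMBER OF INNER STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(1/n)$ ergodic bound of He and Yuan for the alternating direction method (ADM) contains a matrix $G$. It is zero when the first subproblem is solved exactly, and it is $rI-\beta A^TA$ when that subproblem is replaced by one linearized step. We ask how small it can be made with $\ell$ steps. An explicit inner loop with sine-shaped step sizes replaces $G$ by $\frac12\sin^2(\frac{\pi}{2\ell})\,G$. No deterministic subproblem solver using $\ell$ gradient evaluations attains a smaller multiple for all problems and all $n\ge0$. The same loop, with other angles, minimizes a convex quadratic plus a nonsmooth convex function with error at most $\frac12\tan^2(\frac{\pi}{4\ell+2})\,rR^2$. Here $r$ bounds the Hessian of the quadratic and $R$ bounds the initial distance to a solution. This is the exact minimax error of deterministic methods when the dimension is unrestricted. It is asymptotically $32/\pi^2$ times smaller than the bound of OptISTA, which is optimal when the smooth term need not be quadratic.

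**Key words.** alternating direction method, split inexact Uzawa method, inner iterations, composite least squares, oracle complexity

## 1. Introduction

The alternating direction method (ADM) of Glowinski and Marrocco [6] is a standard tool for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$

Here $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$, the functions $\theta_1,\theta_2$ are real-valued and convex, and the sets $\mathcal X,\mathcal Y$ are nonempty, closed, and convex. For a penalty parameter $\beta>0$, put

$$q_k(x)=\frac\beta2\Big\|Ax+By^k-b-\frac1\beta\lambda^k\Big\|^2,\qquad S=\beta A^TA .$$

He and Yuan [9] analyzed the scheme

$$x^{k+1}=\arg\min\{\theta_1(x)+q_k(x)+\tfrac12\|x-x^k\|_G^2\mid x\in\mathcal X\},\tag{1.2a}$$

$$y^{k+1}=\arg\min\{\theta_2(y)+\tfrac\beta2\|Ax^{k+1}+By-b-\tfrac1\beta\lambda^k\|^2\mid y\in\mathcal Y\},\tag{1.2b}$$

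$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),\tag{1.2c}$$

where $G\succeq0$ is symmetric. They proved that the gap of an averaged iterate, tested against any point $(x,y,\lambda)$, is at most

$$\frac1{2(n+1)}\Big(\|x-x^0\|_G^2+\beta\|B(y-y^0)\|^2+\frac1\beta\|\lambda-\lambda^0\|^2\Big).\tag{1.3}$$

Two choices of $G$ motivate their result. The choice $G=0$ is the original ADM, whose $x$-subproblem may need infinitely many resolvent evaluations. The choice $G=rI-S$ is the split inexact Uzawa method [15], which needs only one. The term $\|x-x^0\|_G^2$ is therefore the price of linearization, and it is natural to ask:

*If $\ell$ linearized steps are allowed in each iteration, by what factor can this term be reduced?*

Finite inner loops have been studied from several directions. Bredies and Sun [3] allow any fixed number of preconditioned sweeps when the subproblem is a linear system. Liu, Xu, and Yin [13] treat nonsmooth subproblems under strong convexity and further conditions. Chen and Loris [5] prove convergence of a nested primal-dual method that passes on an average of the inner iterates and restarts from the last one. Hager and Zhang [7] obtain an $O(1/n)$ rate for an ADM with accelerated inner loops of adaptively chosen length. The sliding methods of Lan and Ouyang [11] use accelerated inner loops to give different oracles different operation counts. For a single step, He, Ma, and Yuan [8] determine how far $r$ can be reduced. These works make a factor of order $\ell^{-2}$ plausible, but to our knowledge the question has not been posed or answered.

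Our purpose is to answer it exactly. We construct a loop of $\ell$ linearized steps for which (1.3) holds with $G$ replaced by

$$\tfrac12\sin^2\Big(\frac{\pi}{2\ell}\Big)\,G\tag{1.4}$$

(Theorem 5.1). No error criterion is checked, and the updates (1.2b) and (1.2c) are unchanged. For $G=rI-S$, no deterministic solver that sees $q_k$ through $\ell$ gradients can lower this factor in a bound valid for all problems and all $n\ge0$ (Theorem 5.3).

The construction also settles the complexity of the $x$-subproblem itself,

$$\min\{f(x):=\theta_1(x)+q(x)\mid x\in\mathcal X\},\tag{1.5}$$

where $q$ is a convex quadratic with Hessian $S\preceq rI$. This class contains the lasso and constrained least squares. Let $R$ bound the distance from the starting point to a solution. After $\ell$ steps, FISTA [2] guarantees an error of about $2rR^2/\ell^2$. OptISTA [10] guarantees about $rR^2/\ell^2$, and its bound is exactly optimal when $q$ may be any convex function with $r$-Lipschitz gradient. For a quadratic with no nonsmooth term and no constraint, the optimal error is $rR^2/(2(2\ell+1)^2)$ [14]. We show in Theorem 5.4 that the minimax error of deterministic methods for (1.5), in unrestricted dimension, is

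$$\frac12\tan^2\Big(\frac{\pi}{4\ell+2}\Big)\,rR^2\ \sim\ \frac{\pi^2}{32}\,\frac{rR^2}{\ell^2}.\tag{1.6}$$

Several ingredients are borrowed. Taking the gradient at one point and the proximal step from another is a device of accelerated methods such as [1]. Separating the output from the restart point follows [5, 11], and the reflection used below is that of Peaceman–Rachford splitting [12]. The lower bounds use Chebyshev alternation and a resisting oracle as in [14]. Ball-constrained quadratics were used as hard instances, for the order $\ell^{-2}$, by Carmon and Duchi [4]. The new ingredient is the cosine rule (2.3b) for the gradient point, which makes the upper and lower bounds coincide for every $\ell$.

## 2. Preliminaries

We use the variational notation of [9]. Let $\Omega=\mathcal X\times\mathcal Y\times\Re^m$ and

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad F(w)=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\Ax+By-b\end{pmatrix},\quad\theta(u)=\theta_1(x)+\theta_2(y).$$

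A point $w^*\in\Omega$ is a saddle point of (1.1) if and only if

$$\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0\quad\forall w\in\Omega.\tag{2.1}$$

The linear part of $F$ is skew-symmetric, so

$$(\tilde w-w)^TF(\tilde w)=(\tilde w-w)^TF(w)\quad\forall w,\tilde w.\tag{2.2}$$

Throughout, we assume that the subproblems (1.2b) have solutions, that $G\succeq0$, and that $G+S\succ0$.

**The inner loop.** Let $q$ be a convex quadratic with Hessian $S$, and let $v\in\Re^{n_1}$. The parameters are angles $\varphi_1,\dots,\varphi_\ell$ and numbers $\sigma,\rho$. Set $v_1=v$, and for $j=1,\dots,\ell$ compute

$$t_j=1+2\sigma\cos\varphi_j+2\sum_{i=1}^{j-1}\cos(\varphi_j-\varphi_i),\tag{2.3a}$$

$$p_j=\frac1{t_j}\Big(v_j+2\sigma(\cos\varphi_j)\,v+2\sum_{i=1}^{j-1}\cos(\varphi_j-\varphi_i)\,z_i\Big),\tag{2.3b}$$

$$z_j=\arg\min\Big\{\theta_1(x)+x^T\nabla q(p_j)+\frac1{2t_j}\|x-v_j\|_{G+S}^2\ \Big|\ x\in\mathcal X\Big\},\tag{2.3c}$$

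$$v_{j+1}=v_j+\rho(z_j-v_j).\tag{2.3d}$$

The loop returns an output $\hat x$ and a restart point $v^+$:

$$\hat x=\frac1T\sum_{j=1}^\ell t_jz_j,\qquad T=\sum_{j=1}^\ell t_j,\qquad v^+=v_{\ell+1}.\tag{2.4}$$

We use two choices of parameters. The numbers $\tau$ and $\gamma$ appear only in the analysis.

| | $\varphi_j$ | $\sigma$ | $\rho$ | $\tau$ | $\gamma$ |
|---|---|---|---|---|---|
| Choice I | $\frac{(2j-1)\pi}{2\ell}$ | $0$ | any value in $(0,2]$ | $\sin\frac{\pi}{2\ell}$ | $1$ |
| Choice II | $\frac{j\pi}{2\ell+1}$ | $\frac12$ | $2$ | $\tan\frac{\pi}{4\ell+2}$ | $\frac12$ |

When $G=rI-S$, step (2.3c) costs one gradient and one resolvent evaluation. The sum in (2.3b) is obtained from the two running sums $\sum_i(\cos\varphi_i)z_i$ and $\sum_i(\sin\varphi_i)z_i$, so the number of stored vectors does not grow with $\ell$.

**The outer scheme.** Set $v^0=x^0$. Iteration $k$ reads

$$\begin{cases}(x^{k+1},v^{k+1})=(\hat x,v^+)\ \text{from (2.3)–(2.4) with Choice I, }q=q_k,\ v=v^k,\\ y^{k+1},\ \lambda^{k+1}\ \text{from (1.2b) and (1.2c).}\end{cases}\tag{2.5}$$

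For $\ell=\rho=1$ this is exactly (1.2). As in [9], the analysis uses an auxiliary sequence and its averages:

$$w^k=\begin{pmatrix}v^k\\y^k\\\lambda^k\end{pmatrix},\quad \tilde w^k=\begin{pmatrix}\tilde x^k\\\tilde y^k\\\tilde\lambda^k\end{pmatrix}=\begin{pmatrix}x^{k+1}\\y^{k+1}\\\lambda^k-\beta(Ax^{k+1}+By^k-b)\end{pmatrix},\quad\tilde w_n=\frac1{n+1}\sum_{k=0}^n\tilde w^k.\tag{2.6}$$

For $\eta>0$, write $H_\eta=\operatorname{diag}(\eta G,\ \beta B^TB,\ \beta^{-1}I_m)$.

**Competing solvers.** For the lower bounds we take $G=rI-S$. An *$\ell$-step solver* is any deterministic rule of the following kind. It is given $\theta_1$, $\mathcal X$, $r$, and a starting point. It learns about the rest of the problem only through $\ell$ evaluations of $\nabla q$, at adaptively chosen points, and it returns a point $\hat x\in\mathcal X$. All other operations, including resolvent evaluations, are free. The loop (2.3)–(2.4) is such a solver.

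## 3. Some properties

We first identify the step sizes.

**Lemma 3.1.** *For both choices, $t_j=\tau^{-1}\sin\varphi_j>0$ and $T=\gamma/\tau^2$. In particular, $\hat x\in\mathcal X$.*

*Proof.* Let $\delta=\pi/\ell$ in Choice I and $\delta=\pi/(2\ell+1)$ in Choice II. Then $\varphi_j-\varphi_i=(j-i)\delta$, and

$$1+2\sum_{i=1}^{j-1}\cos(i\delta)=\frac{\sin((j-\frac12)\delta)}{\sin(\delta/2)}.$$

This is the formula for $t_j$ in Choice I. Adding $\cos(j\delta)$ gives $\sin(j\delta)\cot(\delta/2)$, which is the formula in Choice II. All angles lie in $(0,\pi)$, so $t_j>0$.

Next, sum the identity

$$2\sin(\delta/2)\sin\varphi_j=\cos(\varphi_j-\delta/2)-\cos(\varphi_j+\delta/2)$$

over $j$. The right-hand side telescopes to $2$ in Choice I and to $\cos(\delta/2)$ in Choice II. In both cases $\sum_j\sin\varphi_j=\gamma/\tau$. ∎

The next lemma is the source of both upper bounds. The coefficients in (2.3b) are chosen so that the cross terms form two squares, one of which involves exactly the output $\hat x$.

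**Lemma 3.2.** *For both choices and every $x\in\mathcal X$,*

$$\begin{aligned}&T\big[\theta_1(\hat x)-\theta_1(x)+(\hat x-x)^T\nabla q(x)+\gamma\|\hat x-x\|_S^2\big]\\&\quad\le\frac1{2\rho}\big(\|x-v\|_G^2-\|x-v^+\|_G^2\big)-\Big(1-\frac\rho2\Big)\sum_{j=1}^\ell\|v_j-z_j\|_G^2+\sigma^2\|x-v\|_S^2 .\end{aligned}\tag{3.1}$$

*Proof.* Put $d_0=v-x$ and $d_j=z_j-x$. The optimality condition of (2.3c) gives

$$t_j\big[\theta_1(z_j)-\theta_1(x)+d_j^T\nabla q(p_j)\big]\le d_j^T(G+S)(v_j-z_j).\tag{3.2}$$

Since $q$ is quadratic, $\nabla q(p_j)=\nabla q(x)+S(p_j-x)$. By (2.3a) and (2.3b),

$$t_j(p_j-x)=(v_j-z_j)+d_j+2\sigma(\cos\varphi_j)d_0+2\sum_{i=1}^{j-1}\cos(\varphi_j-\varphi_i)d_i .$$

Substitute this into (3.2) and sum over $j$. The terms $d_j^TS(v_j-z_j)$ cancel, leaving

$$\sum_{j=1}^\ell t_j\big[\theta_1(z_j)-\theta_1(x)+d_j^T\nabla q(x)\big]+\Gamma\le\sum_{j=1}^\ell d_j^TG(v_j-z_j),\tag{3.3}$$

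where

$$\Gamma=2\sigma\sum_{j=1}^\ell(\cos\varphi_j)\,d_0^TSd_j+\sum_{i,j=1}^\ell\cos(\varphi_j-\varphi_i)\,d_i^TSd_j .$$

The addition formula for the cosine shows that

$$\Gamma=\Big\|\sigma d_0+\sum_{j=1}^\ell(\cos\varphi_j)d_j\Big\|_S^2+\Big\|\sum_{j=1}^\ell(\sin\varphi_j)d_j\Big\|_S^2-\sigma^2\|d_0\|_S^2 .$$

By Lemma 3.1, $\sum_j(\sin\varphi_j)d_j=\tau T(\hat x-x)$ and $\tau^2T=\gamma$. Hence

$$\Gamma\ge\gamma T\|\hat x-x\|_S^2-\sigma^2\|x-v\|_S^2.\tag{3.4}$$

By convexity of $\theta_1$, the first sum in (3.3) is at least $T[\theta_1(\hat x)-\theta_1(x)+(\hat x-x)^T\nabla q(x)]$. Finally, (2.3d) gives

$$d_j^TG(v_j-z_j)=\frac1{2\rho}\big(\|x-v_j\|_G^2-\|x-v_{j+1}\|_G^2\big)-\Big(1-\frac\rho2\Big)\|v_j-z_j\|_G^2 .$$

Summing this identity and inserting it, with (3.4), into (3.3) proves (3.1). ∎

We now pass to the outer iteration. The treatment of $y$ and $\lambda$ is that of [9]. We write $v_j^k$ and $z_j^k$ for the inner points of iteration $k$.

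**Lemma 3.3.** *Let the sequences (2.6) be generated by (2.5), and let $\eta=\rho^{-1}\sin^2(\frac\pi{2\ell})$. For every $w\in\Omega$,*

$$\theta(\tilde u^k)-\theta(u)+(\tilde w^k-w)^TF(w)\le\tfrac12\big(\|w-w^k\|_{H_\eta}^2-\|w-w^{k+1}\|_{H_\eta}^2\big)-\Delta_k,\tag{3.5}$$

*where*

$$\Delta_k=\tau^2\Big(1-\frac\rho2\Big)\sum_{j=1}^\ell\|v_j^k-z_j^k\|_G^2+\frac1{2\beta}\|\lambda^k-\tilde\lambda^k\|^2\ge0 .$$

*Proof.* In Choice I we have $\gamma=1$, $\sigma=0$, and $1/(\rho T)=\eta$. Moreover,

$$\nabla q_k(x)+S(\tilde x^k-x)=\nabla q_k(\tilde x^k)=-A^T\tilde\lambda^k.$$

Thus (3.1) becomes

$$\begin{aligned}\theta_1(\tilde x^k)-\theta_1(x)-(\tilde x^k-x)^TA^T\tilde\lambda^k\le{}&\frac\eta2\big(\|x-v^k\|_G^2-\|x-v^{k+1}\|_G^2\big)\\&-\tau^2\Big(1-\frac\rho2\Big)\sum_{j=1}^\ell\|v_j^k-z_j^k\|_G^2.\end{aligned}\tag{3.6}$$

Note that $\lambda^{k+1}=\tilde\lambda^k+\beta B(y^k-y^{k+1})$. The optimality condition of (1.2b) therefore gives

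$$\begin{aligned}&\theta_2(\tilde y^k)-\theta_2(y)-(\tilde y^k-y)^TB^T\tilde\lambda^k\le\beta(y^{k+1}-y)^TB^TB(y^k-y^{k+1})\\&\qquad=\frac\beta2\big(\|B(y-y^k)\|^2-\|B(y-y^{k+1})\|^2-\|B(y^k-y^{k+1})\|^2\big).\end{aligned}\tag{3.7}$$

From (1.2c),

$$\begin{aligned}&(\tilde\lambda^k-\lambda)^T(A\tilde x^k+B\tilde y^k-b)=\frac1\beta(\tilde\lambda^k-\lambda)^T(\lambda^k-\lambda^{k+1})\\&\qquad=\frac1{2\beta}\big(\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2-\|\lambda^k-\tilde\lambda^k\|^2\big)+\frac\beta2\|B(y^k-y^{k+1})\|^2.\end{aligned}\tag{3.8}$$

Adding (3.6)–(3.8) and using (2.2) yields (3.5). ∎

## 4. Some hard instances

Both lower bounds rest on one extremal property of polynomials.

**Lemma 4.1.** *Let $\kappa>0$, and let $g$ be a real polynomial of degree at most $N$ such that $g(-\kappa)=0$, $g(0)=1$, and $0\le g\le1$ on $[0,1]$. Then $N\ge2$ and*

$$\frac{\kappa}{1+\kappa}\ge\sin^2\frac\pi{2N},\qquad\text{equivalently}\qquad\kappa\ge\tan^2\frac{\pi}{2N}.$$

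*Proof.* The hypotheses give $g'(0)\le0$, which is impossible if $g$ is affine. So $N\ge2$.

Put $\kappa_0=\tan^2\frac\pi{2N}$. Let $c$ be the shifted Chebyshev polynomial of degree $N$ defined by

$$c(s)=\sin^2(N\alpha)\quad\text{when}\quad s+\kappa_0=(1+\kappa_0)\sin^2\alpha .$$

The values $\alpha=i\pi/(2N)$, $1\le i\le N$, give points $0=s_1<\dots<s_N=1$. We have $c(s_i)=1$ for odd $i$ and $c(s_i)=0$ for even $i$. Also $c'(0)=0$, and $c>0$ on $(-\kappa_0,0]$.

Suppose that $\kappa<\kappa_0$, and put $s_0=-\kappa$. The polynomial $d(s)=(c(s)-g(s))/s$ has degree at most $N-1$. It satisfies

$$d(s_0)<0,\qquad d(s_1)=-g'(0)\ge0,\qquad(-1)^{i+1}d(s_i)\ge0\quad(2\le i\le N).$$

Hence the terms of the divided difference $\sum_{i=0}^Nd(s_i)/\prod_{j\ne i}(s_i-s_j)$ have a common weak sign, and one of them is nonzero. But this divided difference vanishes because $\deg d<N$, a contradiction. ∎

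Let $\mathcal P$ be the $\ell$-dimensional affine space of real polynomials $a$ with $\deg a\le\ell$ and $a(0)=1$. For $\eta>0$ and $s\in(0,1)$, we consider two cases:

$$\text{Case I:}\quad h_s(a)=s\,a(s)\Big[\Big(1+\frac{s}{2\eta(1-s)}\Big)a(s)-1\Big],\qquad \eta<\frac12\sin^2\frac\pi{2\ell};$$

$$\text{Case II:}\quad h_s(a)=\frac s2\Big[a(s)^2-\frac\eta{s+\eta}\Big],\qquad\eta<\tan^2\frac\pi{4\ell+2}.$$

**Lemma 4.2.** *In either case, there are distinct $s_1,\dots,s_{\ell+1}\in(0,1)$ and positive weights $\omega_1,\dots,\omega_{\ell+1}$ such that*

$$\sum_{i=1}^{\ell+1}\omega_ih_{s_i}(a)>0\quad\forall a\in\mathcal P.\tag{4.1}$$

*Proof.* We first show that no $a\in\mathcal P$ satisfies $h_s(a)\le0$ for all $s\in(0,1)$.

In Case I, such an $a$ makes $g(s)=(1+\frac s{2\eta(1-s)})a(s)$ take values in $[0,1]$ on $(0,1)$. Letting $s\to1$ forces $a(1)=0$. Hence

$$g(s)=\frac{a(s)}{1-s}\Big(1+\frac{1-2\eta}{2\eta}\,s\Big)$$

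is a polynomial of degree at most $\ell$. Lemma 4.1 with $\kappa=2\eta/(1-2\eta)$ gives $2\eta\ge\sin^2\frac\pi{2\ell}$, a contradiction. In Case II, apply Lemma 4.1 to $g(s)=a(s)^2(1+s/\eta)$, with $N=2\ell+1$ and $\kappa=\eta$, to reach a contradiction in the same way.

Each set $\{a\in\mathcal P\mid h_s(a)\le0\}$ confines $a(s)$ to a nonempty compact interval. The values of $a\in\mathcal P$ at $\ell$ distinct nonzero points can be prescribed freely, and they determine $a$. So any $\ell$ of these sets have a nonempty compact intersection. By compactness, finitely many of the sets have empty intersection. By Helly's theorem, some $\ell+1$ of them already do; call their nodes $s_1,\dots,s_{\ell+1}$.

The function $\max_ih_{s_i}$ is convex, coercive, and positive on $\mathcal P$. At a minimizer $a^*$, some convex combination of the gradients of the active $h_{s_i}$ vanishes. Denote its weights by $\omega_i$, with $\omega_i=0$ for inactive indices. Then $a^*$ minimizes $\sum_i\omega_ih_{s_i}$, and the minimum is $\max_ih_{s_i}(a^*)>0$. This proves (4.1). No weight is zero, since any $\ell$ of the inequalities $h_{s_i}(a)\le0$ can be satisfied together. ∎

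With these nodes and weights, define on $\Re^{\ell+1}$

$$E=\operatorname{diag}(s_1,\dots,s_{\ell+1}),\qquad\xi^\circ=(\sqrt{\omega_1},\dots,\sqrt{\omega_{\ell+1}})^T,\qquad q^\circ(\xi)=\tfrac12\|\xi-\xi^\circ\|_E^2 .$$

The next lemma hides this quadratic from a given solver.

**Lemma 4.3.** *Fix $r>0$, a function $\theta_1$, and a set $\mathcal X\subset\Re^{2\ell+2}$. For every $\ell$-step solver started at $0$, there is a matrix $U\in\Re^{(2\ell+2)\times(\ell+1)}$ with $U^TU=I$ such that, on $q(x)=r\,q^\circ(U^Tx)$, the output satisfies*

$$U^T\hat x=(I-a(E))\xi^\circ\quad\text{for some }a\in\mathcal P.\tag{4.2}$$

*The Hessian $S=rUEU^T$ of $q$ satisfies $0\preceq S\prec rI$.*

*Proof.* Let $K_0=\{0\}$ and $K_j=\operatorname{span}\{E\xi^\circ,\dots,E^j\xi^\circ\}$. The nodes are distinct and nonzero and the weights are positive, so $\dim K_j=j$ for $j\le\ell+1$. Choose an orthonormal basis $e_1,\dots,e_{\ell+1}$ with $K_j=\operatorname{span}\{e_1,\dots,e_j\}$. Note that $\nabla q^\circ$ maps $K_{j-1}$ into $K_j$.

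Let $p_1,\dots,p_\ell$ be the queries of the solver, and put $p_{\ell+1}=\hat x$. We build $U$ as the solver runs. Once $p_j$ is known, choose $Ue_j$ to be a unit vector orthogonal to $p_1,\dots,p_j$ and to $Ue_1,\dots,Ue_{j-1}$. This imposes at most $2\ell+1$ conditions, so it is possible.

Whatever the later choices are, $U^Tp_j\in K_{j-1}$. Thus $\nabla q(p_j)=rU\nabla q^\circ(U^Tp_j)$ depends only on $Ue_1,\dots,Ue_j$, and these vectors determine $p_{j+1}$. The construction is therefore consistent. It ends with $U^T\hat x\in K_\ell$, which is (4.2). ∎

## 5. The main results

We begin with the convergence rate of the scheme (2.5).

**Theorem 5.1.** *Let $\ell\ge1$, $\rho\in(0,2]$, and $\eta=\rho^{-1}\sin^2(\frac\pi{2\ell})$. For every $n\ge0$, the point $\tilde w_n$ generated by (2.5) belongs to $\Omega$ and satisfies*

$$\theta(\tilde u_n)-\theta(u)+(\tilde w_n-w)^TF(w)\le\frac1{2(n+1)}\|w-w^0\|_{H_\eta}^2\quad\forall w\in\Omega.\tag{5.1}$$

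*Suppose in addition that $\rho<2$, $G\succ0$, $B$ has full column rank, and a saddle point exists. Then $(x^k,y^k,\lambda^k)$ converges to a saddle point.*

*Proof.* Each $\tilde w^k$ lies in $\Omega$, and so does $\tilde w_n$. Summing (3.5) over $k=0,\dots,n$ and using the convexity of $\theta$ gives (5.1).

Under the additional assumptions, $H_\eta\succ0$. If $w=w^*$ is a saddle point, the left-hand side of (3.5) is nonnegative by (2.1). Hence $\|w^k-w^*\|_{H_\eta}$ is nonincreasing and $\Delta_k\to0$. It follows that $v_j^k-z_j^k\to0$ for every $j$, and that $Ax^{k+1}+By^k-b\to0$.

By (2.3d) and (2.4), $v^{k+1}-v^k\to0$ and $x^{k+1}-v^k\to0$. Therefore $x^{k+2}-x^{k+1}\to0$. Subtracting two consecutive residuals $Ax^{k+1}+By^k-b$ now shows that $B(y^{k+1}-y^k)\to0$. Consequently $w^{k+1}-w^k\to0$ and $\tilde w^k-w^k\to0$.

Let $\bar w$ be a cluster point of the bounded sequence $\{w^k\}$. Then $\bar w\in\Omega$. Passing to the limit in (3.5) and using (2.2) shows that $\bar w$ satisfies (2.1). Since $\|w^k-\bar w\|_{H_\eta}$ is nonincreasing, $w^k\to\bar w$. Finally, $x^{k+1}-v^k\to0$ gives the convergence of $x^k$. ∎

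Taking $\rho=2$ gives (1.4). The next corollary shows that a fixed number of inner steps recovers the bound of the exact ADM up to the factor $3/2$.

**Corollary 5.2.** *Let $u^*$ solve (1.1), and let $A\ne0$ and $\lambda^0=0$. Let $D_x,D_y,D_\lambda>0$ satisfy $D_x\ge\|x^*-x^0\|$ and $D_y\ge\|B(y^*-y^0)\|$. Run (2.5) with $\rho=2$ and*

$$\ell=\Big\lceil\frac{\|A\|D_x}{D_y}\Big\rceil,\qquad\beta=\frac{D_\lambda}{(\eta\|A\|^2D_x^2+D_y^2)^{1/2}},\qquad G=\beta\|A\|^2I-S,$$

*where $\eta=\frac12\sin^2(\frac\pi{2\ell})$. Then*

$$\theta(\tilde u_n)-\theta(u^*)+D_\lambda\|A\tilde x_n+B\tilde y_n-b\|\le\frac{3D_\lambda D_y}{2(n+1)} .$$

*Proof.* Take $w=(u^*,\lambda)$ in (5.1) and maximize the left-hand side over $\|\lambda\|\le D_\lambda$. The right-hand side is at most $D_\lambda(\eta\|A\|^2D_x^2+D_y^2)^{1/2}/(n+1)$. Now use $\eta\le\pi^2/(8\ell^2)$ and $1+\pi^2/8<9/4$. ∎

The same calculation gives $D_\lambda D_y/(n+1)$ for the exact ADM, and $D_\lambda(\|A\|^2D_x^2+D_y^2)^{1/2}/(n+1)$ for the split inexact Uzawa method. In terms of these bounds, (2.5) needs as many $y$-subproblems as the former and as many resolvent evaluations as the latter, up to absolute constants.

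Next we show that the factor in (1.4) cannot be lowered.

**Theorem 5.3.** *Let $\beta,r>0$ and $0<\eta<\frac12\sin^2(\frac\pi{2\ell})$. Suppose that $x^{k+1}$ is computed from $q_k$ by any $\ell$-step solver, followed by (1.2b) and (1.2c). Then there are a problem (1.1) and an initial point $w^0=(x^0,y^0,\lambda^0)$ for which (5.1) fails at $n=0$. The problem has a saddle point, $n_1=2\ell+2$, and $G=rI-\beta A^TA\succ0$.*

*Proof.* Use Case I of Lemma 4.2. Apply Lemma 4.3 with $\theta_1=0$, $\mathcal X=\Re^{2\ell+2}$, and $x^0=0$, and let $\hat x$ be the output. By (4.2), the $i$th coordinates of $U^T\hat x$ and of $\nabla q^\circ(U^T\hat x)$ are

$$\sqrt{\omega_i}\,(1-a(s_i))\qquad\text{and}\qquad-\sqrt{\omega_i}\,s_ia(s_i).$$

Also $\|U\xi\|_G^2=r\|\xi\|_{I-E}^2$. Maximizing coordinate by coordinate, we obtain

$$\max_\xi\Big\{(\hat x-U\xi)^T\nabla q(\hat x)-\frac\eta2\|U\xi\|_G^2\Big\}=r\sum_{i=1}^{\ell+1}\omega_ih_{s_i}(a)>0 .$$

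Hence some $x$ satisfies

$$(\hat x-x)^T\nabla q(\hat x)>\frac\eta2\|x-x^0\|_G^2.\tag{5.2}$$

It remains to realize $q$ as the first subproblem of an ADM run. Put

$$A=(rE/\beta)^{1/2}U^T,\qquad b^\circ=(rE/\beta)^{1/2}\xi^\circ,\qquad b=A\hat x,\qquad\lambda^0=\beta(b^\circ-b).$$

Take $\theta_2=0$, $\mathcal Y=\{0\}$, $y^0=0$, and any $B$. The point $(\hat x,0,0)$ is a saddle point of this problem.

We have $\beta A^TA=S$ and $q_0(x)=\frac\beta2\|Ax-b^\circ\|^2=q(x)$, so the solver returns $x^1=\hat x$. Then $\tilde\lambda^0=\lambda^0$ and $-A^T\lambda^0=\nabla q(\hat x)$. For $n=0$ and $w=(x,0,\lambda^0)$, the two sides of (5.1) are exactly the two sides of (5.2). Thus (5.1) fails. ∎

Theorem 5.3 concerns a bound that holds for every $n\ge0$, as (5.1) and the proof in [9] do. It also shows that the factor is optimal in the one-iteration inequality (3.5). We do not determine the best constant in a bound required only for large $n$.

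Finally, we return to the subproblem (1.5).

**Theorem 5.4.** *Let $\ell\ge1$ and $r>0$.*

(i) *Let $q$ be a convex quadratic with Hessian $S\preceq rI$. The loop (2.3)–(2.4) with Choice II and $G=rI-S$ satisfies*

$$f(\hat x)-f(x)\le\frac r2\tan^2\Big(\frac\pi{4\ell+2}\Big)\|x-v\|^2\quad\forall x\in\mathcal X.\tag{5.3}$$

(ii) *Let $0<\eta<\tan^2(\frac\pi{4\ell+2})$. There is a ball $\mathcal X\subset\Re^{2\ell+2}$ centered at $0$ with the following property. For every $\ell$-step solver started at $v=0$, there is a least-squares function $q$ with Hessian $S\prec rI$ such that (1.5), with $\theta_1=0$, has a unique solution $x^*$ and*

$$f(\hat x)-f(x^*)>\frac{r\eta}2\|x^*-v\|^2 .$$

*Consequently, (1.6) is the exact minimax error of $\ell$-step solvers for (1.5) in unrestricted dimension.*

*Proof.* (i) In Choice II, $\gamma=\frac12$, so the bracket on the left of (3.1) equals $f(\hat x)-f(x)$. Since $\rho=2$ and $\sigma=\frac12$, the right-hand side is at most

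$$\tfrac14\|x-v\|_G^2+\tfrac14\|x-v\|_S^2=\tfrac r4\|x-v\|^2 .$$

Dividing by $T=1/(2\tau^2)$ gives (5.3).

(ii) Use Case II of Lemma 4.2. The function $q^\circ(\xi)+\frac\eta2\|\xi\|^2$ has the minimizer $\xi^*=(E+\eta I)^{-1}E\xi^\circ\neq0$, and

$$q^\circ(\xi^*)+\frac\eta2\|\xi^*\|^2=\frac12\sum_{i=1}^{\ell+1}\omega_i\frac{s_i\eta}{s_i+\eta}.\tag{5.4}$$

Let $\mathcal X$ be the ball of radius $R=\|\xi^*\|$ centered at $0$. Take $U$ and $q$ from Lemma 4.3.

The point $x^*=U\xi^*$ is the unique minimizer of $q(x)+\frac{r\eta}2\|x\|^2$ over the whole space, and $\|x^*\|=R$. It is therefore the unique minimizer of $q$ over $\mathcal X$. By (4.2), $q(\hat x)=\frac r2\sum_i\omega_is_ia(s_i)^2$. Together with (5.4) and (4.1), this gives

$$q(\hat x)-q(x^*)-\frac{r\eta}2\|x^*\|^2=r\sum_{i=1}^{\ell+1}\omega_ih_{s_i}(a)>0 .$$

Rescaling $\xi^\circ$ gives any prescribed $R$. Letting $\eta$ increase to $\tan^2(\frac\pi{4\ell+2})$ proves the last assertion. ∎

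The upper bound (5.3) applies to every $\theta_1$ and $\mathcal X$, and in particular to the lasso. The lower bound is for the class (1.5) as a whole, and we do not claim it for a specific choice such as $\theta_1=\|\cdot\|_1$. In units of $rR^2/\ell^2$, the asymptotic minimax constants are thus $1/8$ for a quadratic alone [14], $\pi^2/32$ for a quadratic with a proximal term, and $1$ for a general smooth convex function with a proximal term [10].
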